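# When Does $T$ Buy Precision? Persistent States and the Consistency of Panel Local Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Local projections (LPs) are usually regarded as the safe choice when data are persistent. This paper shows that the opposite can hold when a micro panel is used to estimate how responses to an aggregate shock vary with a lagged state. We study the first-order model of Ablay, Xu and Wang (2026) without their moment condition on the state. Shocks are iid, bounded and continuously distributed, the dynamics are strictly stationary, and the lag matrix $A$ and exposure matrix $B$ are generic. For any cross-section size, fixed lag order and fixed positive horizon, the panel LP is consistent if and only if $A\otimes A+B\otimes B$ has spectral radius at most one. A unit root violates this condition. The LP then approaches no constant, reports permanent effects as transitory, and makes the associated Hausman test over-reject at small nominal levels. In the same models, an instrumental-variable panel VAR converges faster than $(NT)^{-1/2}$, at a rate that is optimal under Gaussian errors. Reweighting dates restores root-$T$ consistency of the LP.

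## 1. Introduction

Many studies of monetary transmission ask whether a firm's response to a shock depends on its financial position. The usual tool is a panel LP, which regresses a future outcome on the product of the shock and a lagged state. Such states tend to be persistent, and they respond to the shock themselves. Persistence is seldom seen as a threat to this method, because lag-augmented LPs remain valid at a unit root in time series (Montiel Olea and Plagborg-Møller, 2021).

Ablay, Xu and Wang (2026), henceforth AXW, compare the panel LP with a panel vector autoregression (VAR). They obtain the rates $T^{-1/2}$ and $(NT)^{-1/2}$, describe the choice as one between robustness and efficiency, and propose a Hausman test with the LP as benchmark. Their theory requires the state to have more than four moments. We ask how far this requirement can be relaxed.

The requirement restricts the dynamics even when every innovation is bounded. A shock whose effect is proportional to the state multiplies the dispersion of the whole cross section. A run of such shocks produces an episode of very high dispersion, and a pooled regression gives that episode a large weight. We measure the frequency of these episodes by a tail index $\kappa$. All results below concern a correctly specified, strictly stationary, first-order model with generic coefficients and bounded, continuously distributed iid shocks. The number of units $N\ge2$ may be fixed or may grow at any speed.

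Our first contribution is the exact boundary for consistency of the panel LP. In the scalar model with persistence $\rho$, exposure slope $\beta$ and a unit-variance shock, the LP is consistent if and only if
$$\rho^2+\beta^2\le1 .$$
Outside this disk, no sequence of constants approximates the estimator, however many lags are added as controls. At long horizons the estimate tends to zero even when the true effect is permanent. Inside the disk, the root-$T$ rate fails whenever $\kappa<4$. The four moments in AXW therefore cannot be replaced by any smaller number.

Our second contribution is the optimal rate for the same parameter. The episodes that damage the LP help the VAR. An instrumental-variable (IV) panel VAR attains the rates in Table 1, and under Gaussian errors no estimator improves on them. In the leading unit-root case, $\kappa=1$, this estimator has effective sample size $NT^2$, while that of the LP stays bounded.

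**Table 1. Order of the estimation error at a fixed positive horizon**

| Estimator | $\kappa<2$ | $\kappa=2$ | $2<\kappa<4$ | $\kappa>4$ |
|---|---|---|---|---|
| IV panel VAR | $N^{-1/2}T^{-1/\kappa}$ | $(NT\log T)^{-1/2}$ | $(NT)^{-1/2}$ | $(NT)^{-1/2}$ |
| Panel LP | $1$ | $1/\log T$ | $T^{2/\kappa-1}$ | $T^{-1/2}$ |

*The first three LP entries are both upper and lower bounds. The assumptions of AXW place the model in the last column.*

Third, we show that the Hausman test is unreliable when $\kappa<2$. Under the null, its statistic has a tail at least as heavy as $x^{-\kappa/4}$. We also give a reweighted LP that is root-$T$ consistent for every $\kappa$.

This paper draws on three literatures. The first studies panel LPs. Almuzara and Sancibrián (2024) develop inference that is uniform in the relative size of macro and micro shocks. Mei, Sheng and Shi (2023) study Nickell bias, and David et al. (2026) study when a state-dependent LP identifies a causal response. The failure found here occurs although the response is identified and linear, and it does not vanish as $T$ grows.

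The second literature studies heavy tails generated by random coefficients (Kesten, 1973; Goldie, 1991; Buraczewski, Damek and Mikosch, 2016; Matsui and Pedersen, 2019). That a positive multiplier with mean one gives tail index one is the mechanism behind Zipf's law in Gabaix (1999). The work closest to ours is Davis and Mikosch (1998) and Basrak, Davis and Mikosch (1999, 2002). For ARCH-type and bilinear series of fixed dimension, they show that sample autocorrelations converge slowly below tail index four and have random limits below two. Zhang and Ling (2015) find a similar failure of least squares with GARCH errors.

The thresholds two and four come from that literature, but two further steps are needed here. The bounds must be uniform in the dimension of the panel. Randomness of the sample autocovariances must also be shown to survive in the particular matrix function that defines the LP. This is not automatic, since it cancels in the function that defines the VAR. Our main technical step is an algebraic argument that rules out cancellation for the LP at every state dimension, lag order and positive horizon.

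The third literature supplies the estimators that work. The IV estimator follows Anderson and Hsiao (1982). The reweighted LP is in the spirit of the two-step regressions of Kashyap and Stein (2000) and the self-weighting of Ling (2005).

*Outline.* Section 2 explains the mechanism in a scalar model. Section 3 gives the general results. Section 4 treats the Hausman test and reweighting, and Section 5 concludes. Assumptions and proofs are in the appendices.

## 2. A scalar example

This section is informal. Its conclusions are special cases of the theorems in Section 3.

### 2.1 A scalar dynamic panel

Suppress the fixed effects and let
$$y_{it}=M_ty_{i,t-1}+u_{it},\qquad M_t=\rho+\beta\varepsilon_t ,$$
with $\varepsilon_t$ uniform on $[-\sqrt3,\sqrt3]$. The slope of the horizon-$h$ response in the lagged state is $\beta_h=\beta\rho^h$. With infinitely many units, the cross-sectional variance obeys
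$$\sigma_t^2=M_t^2\sigma_{t-1}^2+\sigma_u^2 .$$
Averaging over units has removed the idiosyncratic noise but not the random multiplier. The tail index of $\sigma_t$ is the positive root $\kappa$ of $\mathbb E|M_t|^\kappa=1$.

Take $\rho=1$ and any $0<\beta<1/\sqrt3$. Then $M_t>0$, $\mathbb EM_t=1$ and $\mathbb E\log M_t<0$. The model has a strictly stationary solution, and $\kappa=1$. Both the largest of $\sigma_1^2,\dots,\sigma_T^2$ and their sum are of order $T^2$. A bounded number of dates thus carries a fixed share of all the variation in the regressors.

### 2.2 Panel VAR

A cross-sectional regression of $y_{it}$ on $y_{i,t-1}$ estimates $\rho+\beta\varepsilon_t$ with error of order $1/(\sqrt N\sigma_{t-1})$. Two dates with different shocks determine $(\rho,\beta)$. Dates with $\sigma_{t-1}$ of order $T$ therefore give precision $1/(\sqrt N\,T)$.

### 2.3 Panel LP

With infinitely many units, the LP chooses $(\vartheta,c)$ to minimize
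$$\sum_t\sigma_{t-1}^2\,\big(M_tM_{t+1}\cdots M_{t+h}-c-\vartheta\varepsilon_t\big)^2 .$$
It relies on averaging over dates to replace $M_{t+1}\cdots M_{t+h}$ by $\rho^h$. When a few dates dominate, this averaging never takes place. The dominant dates also lie near peaks of dispersion, and peaks are followed by declines. The estimated response therefore fades with $h$, although the true response is constant.

A unit root is not needed for inconsistency. The values $\rho=0.9$ and $\beta=0.5$ give $\mathbb E|M_t|<1<\mathbb EM_t^2$, so that $1<\kappa<2$.

## 3. Persistent states

### 3.1 A vector dynamic panel

We observe $y_{it}\in\mathbb R^m$ for $0\le t\le T$ and the aggregate shocks $\varepsilon_t$, where
$$y_{it}=\alpha_i+\lambda_t+Ay_{i,t-1}+By_{i,t-1}\varepsilon_t+u_{it}. \tag{1}$$
The heterogeneous response of the first coordinate is $\beta_h'(y-y')$, with $\beta_h'=e_1'A^hB$.

Appendix A.1 states three assumptions, which are maintained in all theorems.

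- Shocks are iid and bounded, with a density, mean zero and variance one. Errors are iid with all moments.
- The matrices $A$ and $B$ are nonsingular, and finite products of the matrices $M(x)=A+Bx$ fill an open set. For $m=1$ this says only that $\rho\beta\ne0$.
- The dynamics satisfy the usual condition for strict stationarity.

Write $M_t=M(\varepsilon_t)$ and define
$$k(s)=\lim_{j\to\infty}\big(\mathbb E\|M_j\cdots M_1\|^s\big)^{1/j},\qquad \kappa=\sup\{s>0:k(s)<1\}\in(0,\infty].$$
The function $\log k$ is convex and $k(0)=1$. Hence $k<1$ on $(0,\kappa)$, and if $\kappa$ is finite then $k(\kappa)=1$ and $k>1$ beyond $\kappa$.

Let $\operatorname{spr}$ denote the spectral radius. Since $\mathbb E[M_t\otimes M_t]=A\otimes A+B\otimes B$ and $\mathbb EM_t=A$,
$$k(2)=\operatorname{spr}(A\otimes A+B\otimes B),\qquad k(1)\ge\operatorname{spr}(A). \tag{2}$$
In particular, a unit root implies $\kappa\le1$.

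Let $Y_t$ be the $m\times N$ matrix with columns $N^{-1/2}(y_{it}-\bar y_t)$, where $\bar y_t$ is the cross-sectional mean. For a fixed fitted lag order $p\ge1$, stack the regressors vertically as
$$R_t=(\varepsilon_tY_{t-1};\,Y_{t-1};\dots;Y_{t-p}).$$
Double dots denote deviations from the mean over the origin dates $t$ of a regression. Together with the centering in $Y_t$, this is the two-way within transformation. Estimators are defined arbitrarily when an inverse does not exist. We write $x_T\gtrsim_pc_T$ if $c_T/x_T=O_p(1)$, and $x_T\asymp_pc_T$ if also $x_T=O_p(c_T)$.

### 3.2 Panel VAR

The estimator $\widehat\beta_h^{\rm VAR}$ of AXW regresses $\ddot Y_t$ on $\ddot R_t$, applies the half-panel jackknife, and iterates the fitted model. We also consider an IV estimator with $p=1$:
$$(\widehat B,\widehat A)=\Big(\sum_{t=2}^T\Delta Y_tR_{t-1}'\Big)\Big(\sum_{t=2}^T\Delta R_tR_{t-1}'\Big)^{-1},\qquad \widehat\beta_h^{{\rm IV}\prime}=e_1'\widehat A^h\widehat B .$$
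Define
$$T_\kappa=\begin{cases}T^{2/\kappa},&\kappa<2,\\ T\log T,&\kappa=2,\\ T,&\kappa>2,\end{cases}\qquad\qquad \ell_T=\begin{cases}T^{1/\kappa-1},&\kappa<1,\\ \log T,&\kappa=1,\\ 1,&\kappa>1.\end{cases}$$

**Theorem 1 (Optimal rate).** *Let Assumptions A.1–A.3 hold and fix $h\ge0$.*

*(a) $\widehat\beta_h^{\rm VAR}-\beta_h=O_p\{(NT_\kappa)^{-1/2}+\ell_T/T_\kappa\}$. In particular, this estimator is consistent.*

*(b) $\widehat\beta_h^{\rm IV}-\beta_h=O_p\{(NT_\kappa)^{-1/2}\}$.*

*(c) Let the errors be Gaussian, let $\alpha_i=\lambda_t=y_{i0}=0$, and let $0<\delta_T=o\{(NT_\kappa)^{-1/2}\}$. The total variation distance between the laws of the data under $(A,B)$ and $(A,(1+\delta_T)B)$ tends to zero. Thus every estimator of $\beta_h$ errs by at least $\delta_T\|\beta_h\|/2$, with probability at least $1/2-o(1)$, under one of these two laws.*

The proof is in Appendix A.5. Part (b) places no restriction on the growth of $N$. Part (a) does not exploit the cancellation produced by the jackknife, and AXW give a sharper remainder under their assumptions.

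### 3.3 Panel LP

With sums over $t=p+1,\dots,T-h$, put
$$\widehat G=\sum_t\ddot R_t\ddot R_t',\qquad \widehat F=\sum_t\ddot R_t\ddot Y_{t+h}'e_1 .$$
The panel LP estimator $\widehat\beta_h^{\rm LP}$ consists of the first $m$ coordinates of $\widehat G^{-1}\widehat F$.

**Theorem 2 (Consistency boundary and rates of the panel LP).** *Let Assumptions A.1–A.3 hold and fix $h,p\ge1$.*

*(a) If $\kappa<2$, then $\widehat\beta_h^{\rm LP}=O_p(1)$ and*
$$\lim_{\eta\downarrow0}\ \limsup_{T\to\infty}\ \sup_{\vartheta\in\mathbb R^m}\mathbb P\big(\|\widehat\beta_h^{\rm LP}-\vartheta\|\le\eta\big)=0 .$$

*(b) If $\kappa=2$, then $\|\widehat\beta_h^{\rm LP}-\beta_h\|\asymp_p1/\log T$. If $2<\kappa<4$, then $\|\widehat\beta_h^{\rm LP}-\beta_h\|\asymp_pT^{2/\kappa-1}$.*

*(c) The error is $O_p(\sqrt{\log T/T})$ if $\kappa=4$ and $O_p(T^{-1/2})$ if $\kappa>4$.*

*Consequently, the panel LP is consistent if and only if $\operatorname{spr}(A\otimes A+B\otimes B)\le1$.*

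The proof is in Appendix A.5. Part (a) says more than that the LP is biased. There is no pseudo-true value, so the estimate cannot be read as a consistent estimate of some weighted average response.

The next result describes the direction of the error at long horizons.

**Theorem 3 (Spurious decay).** *Let Assumptions A.1–A.3 hold with $\kappa<2$, and put $\varrho=k(\kappa/2)^{2/\kappa}<1$. For fixed $p$ and any sequence $1\le h_T\le T/4$,*
$$\widehat\beta_{h_T}^{\rm LP}=O_p(\varrho^{\,h_T})+o_p(1).$$
*In particular, the estimate tends to zero whenever $h_T\to\infty$, however slowly.*

The proof is in Appendix A.5.

### 3.4 Scope of the assumptions

The assumptions are compatible with a unit root in every dimension.

**Proposition 1.** *Let the shocks satisfy Assumption A.1.*

*(a) If $m\ge2$ and $A$ is nonsingular and not a multiple of the identity, then Assumption A.2 holds for Lebesgue-almost every $B$. It is unaffected by multiplying $B$ by a nonzero scalar.*

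*(b) Let $A$ have a simple eigenvalue one and all other eigenvalues strictly inside the unit circle. Let $v_L,v_R$ be the associated left and right eigenvectors, with $v_L'v_R=1$. If $v_L'B_0v_R\ne0$, then for all sufficiently small $\delta>0$ the pair $(A,\delta B_0)$ satisfies Assumption A.3 with $\kappa=1$.*

The proof is in Appendix A.7. The condition in (b) says that the permanent component of the state affects its own exposure. In these models $\beta_h'\to(e_1'v_R)v_L'B$, which is nonzero if the outcome loads on that component. Theorem 3 then says that the LP estimates a permanent effect to be zero.

**Remark 1.** The coefficients are held fixed as $T$ grows. When $B$ is small, large episodes build slowly, and a long sample may be needed before these limits are informative. The mechanism also requires the exposure variable to respond to the shock. It does not arise when the shock is interacted with a fixed characteristic.

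## 4. The Hausman-type test and a reweighted LP

### 4.1 Size of the test

Let $\widehat z_t$ be the residual from regressing the within-transformed interaction on the within-transformed lags, and let $\widehat v_t$ be the LP residual. For a bandwidth $b$, put
$$Q=\sum_t\widehat z_t\widehat z_t',\qquad \widehat g_t=\widehat z_t\widehat v_t',\qquad \Lambda=\sum_{s,t}\Big(1-\frac{|s-t|}{b+1}\Big)_+\widehat g_s\widehat g_t' .$$
The statistic of AXW is
$$\mathcal H_h=(\widehat\beta_h^{\rm LP}-\widehat\beta_h^{\rm VAR})'\,Q\Lambda^{-1}Q\,(\widehat\beta_h^{\rm LP}-\widehat\beta_h^{\rm VAR}),$$
which we set to infinity if $\Lambda$ is singular. It is compared with $\chi^2_m$ critical values.

**Theorem 4 (Over-rejection under the null).** *Let Assumptions A.1–A.3 hold with $\kappa<2$, fix $h,p\ge1$, and let $b\to\infty$. There is $c>0$ such that*
$$\liminf_{T\to\infty}\mathbb P(\mathcal H_h>x)\ge c\,x^{-\kappa/4}\qquad\text{for all }x\ge1 .$$
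*The same holds for the LP Wald statistic, which has $\beta_h$ in place of $\widehat\beta_h^{\rm VAR}$.*

The proof is in Appendix B.1. At a small nominal level $\epsilon$, the asymptotic rejection probability is therefore at least a constant times $\{\log(1/\epsilon)\}^{-\kappa/4}$. Such rejections steer the researcher from a consistent estimator to an inconsistent one. They occur because the LP fits a dominant episode closely. The residual scores then nearly cancel within the episode, and the standard error misses its influence.

### 4.2 Reweighting dates

Let $\omega_t=1/(1+\|Y_{t-1}\|^2)$, using the Frobenius norm, and define
$$\widetilde\beta_h=\Big(\sum_t\omega_t\varepsilon_t^2Y_{t-1}Y_{t-1}'\Big)^{-1}\sum_t\omega_t\varepsilon_tY_{t-1}Y_{t+h}'e_1 .$$

**Theorem 5 (Rate of the reweighted LP).** *Under Assumptions A.1–A.3, $\widetilde\beta_h-\beta_h=O_p(T^{-1/2})$ for every fixed $h\ge1$ and every $\kappa$.*

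The proof is in Appendix B.2. Direct estimation at each horizon is thus still possible, once the weight of any single date is bounded.

## 5. Conclusion

Within the model studied here, three conclusions follow.

1. The panel LP is consistent exactly when $\operatorname{spr}(A\otimes A+B\otimes B)\le1$. Neither additional units nor additional lags move this boundary.
2. Beyond the boundary, the data are more informative about the response, and an IV panel VAR attains the optimal rate.
3. Disagreement between the two methods need not indicate a misspecified VAR. It may reflect a failure of the LP, which reweighting dates repairs.

We have not treated singular exposure matrices, true dynamics of order above one, or systems without a stationary solution. At $\kappa=4$ we give only an upper bound for the LP.

## Appendix A. Estimation results

### A.1 Assumptions

**Assumption A.1 (Sampling).** The $\varepsilon_t$ are iid and bounded, with a Lebesgue density, mean zero and variance one. The $u_{it}$ are iid, with mean zero, covariance $\Sigma_u\succ0$ and finite moments of all orders. The three collections $(\varepsilon_t)_{t\ge1}$, $(u_{it})_{i,t\ge1}$ and $(\alpha_i,y_{i0})_i$ are independent, and $N^{-1}\sum_i(\|\alpha_i\|^2+\|y_{i0}\|^2)=O_p(1)$. The time effects are unrestricted. Finally, $T\to\infty$ and $N=N_T\ge2$ is any sequence.

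**Assumption A.2 (Generic coefficients).** The matrices $A$ and $B$ are fixed and nonsingular. For some $n_0$, the map $(x_1,\dots,x_{n_0})\mapsto M(x_{n_0})\cdots M(x_1)$ has derivative of rank $m^2$ at some point of $\mathbb R^{n_0}$.

**Assumption A.3 (Stationarity).** $k(s)<1$ for some $s>0$.

For bounded shocks, Assumption A.3 is the usual requirement of a negative top Lyapunov exponent. A stationary initial condition is not required.

### A.2 Notation

Products of the $M_t$ carry the operator norm, and data matrices carry the Frobenius norm. Define $U_t$ and $\alpha$ from $u_{it}$ and $\alpha_i$ in the same way as $Y_t$. Put $W_0=Y_0$ and $W_t=\alpha+U_t$ for $t\ge1$. Let $\Pi_{s,t}=M_t\cdots M_{s+1}$, with $\Pi_{t,t}=I$, and $\Pi_t=\Pi_{0,t}$. Then
$$Y_t=M_tY_{t-1}+W_t=\sum_{s=0}^t\Pi_{s,t}W_s .$$
Write
$$S_t=\sum_{s=0}^t\|\Pi_{s,t}\|,\qquad \mathcal E=\sum_{t=0}^T\|Y_t\|^2,\qquad a=T^{1/\kappa}.$$

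We condition on $(\alpha,Y_0)$. By tightness, it suffices to treat arbitrary nonrandom sequences with $\|\alpha\|+\|Y_0\|$ bounded. Constants may depend on this bound, but not on $N$ or $T$. Every moment of $\|W_t\|$ is then uniformly bounded.

Let $\mathcal F_t$ be the history of shocks and errors through date $t$. For a stopping time $\tau$, the restarted process is $Y_t^{(\tau)}=\sum_{\tau<s\le t}\Pi_{s,t}W_s$, which is zero for $t\le\tau$. The sequence $(Y^{(\tau)}_{\tau+j})_{j\ge0}$ is independent of $\mathcal F_\tau$ and follows the model started at zero.

We repeatedly use the fact that a martingale with predictable quadratic variation $O_p(c_T^2)$ is $O_p(c_T)$.

### A.3 Decompositions of the LP estimator

Let $V_t=B\varepsilon_tY_{t-1}+U_t$, so that $Y_t=AY_{t-1}+\alpha+V_t$. The LP error at the true coefficients is
$$v_t=e_1'\Big(Y_{t+h}-A^hM_tY_{t-1}-\sum_{j=0}^hA^j\alpha\Big)=e_1'\Big(A^hU_t+\sum_{j=1}^hA^{h-j}V_{t+j}\Big). \tag{3}$$
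The error in the full coefficient vector is $\widehat G^{-1}\sum_t\ddot R_t\ddot v_t'$. Write $\mathcal S=\sum_t\varepsilon_tY_{t-1}v_t'$ for the raw interaction score.

For $\kappa<2$ we instead express the estimator through autocovariances. Let $d=p+h$ and
$$\widehat\Gamma_l=\sum_{t=0}^{T-d}Y_{t+l}Y_t',\qquad 0\le l\le d .$$
For a tuple $\Gamma=(\Gamma_0,\dots,\Gamma_d)$ with $\Gamma_0$ symmetric, set $\Gamma_{-l}=\Gamma_l'$ and define a block matrix and a block vector by
$$G(\Gamma)=(\Gamma_{j-i})_{i,j=0}^p,\qquad F(\Gamma)=(\Gamma_{h+i}'e_1)_{i=0}^p .$$
With $[\cdot]_0$ denoting the first block, let
$$q_\vartheta(G,F)=B'[\operatorname{adj}(G)F]_0-\vartheta\det G,\qquad q_\vartheta(\Gamma)=q_\vartheta(G(\Gamma),F(\Gamma)).$$
This is a vector of polynomials of degree at most $m(p+1)$.

Let $J$ be the fixed nonsingular matrix with $JR_t=(M_tY_{t-1};Y_{t-1};\dots;Y_{t-p})$. Then
$$q_\vartheta(J\widehat GJ',J\widehat F)=\det(J\widehat GJ')\,(\widehat\beta_h^{\rm LP}-\vartheta). \tag{4}$$
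The counterpart of $\mathcal S$ is the linear function
$$\psi(\Gamma)=B^{-1}\{\Gamma_h'-A\Gamma_{h+1}'-(\Gamma_0-A\Gamma_1')(A^h)'\}e_1 .$$

Finally, for a sequence $\xi=(\xi_j)_{j\ge1}$ put $P_j=M(\xi_j)\cdots M(\xi_1)$ and $P_0=I$. The autocovariances of a noiseless episode with initial covariance $\Sigma$ are
$$\Gamma_l(\xi,\Sigma)=\sum_{j\ge0}P_{j+l}\Sigma P_j' .$$

### A.4 Lemmas

The lemmas maintain Assumptions A.1–A.3 and are proved in Appendix A.6. The first two are bounds of Kesten type. We prove them directly because uniformity in $N$ is needed.

**Lemma A.1 (Tails).** *For each $s>0$, $\mathbb E\|\Pi_j\|^s\le C_sk(s)^j$. If $\kappa<\infty$, then for $x\ge1$, all $t$, and any $m$-row matrix $X$ with $\|X\|=1$,*
$$\mathbb P\Big(\sup_j\|\Pi_jX\|>x\Big)\ge cx^{-\kappa},\qquad \mathbb P\Big(\sum_j\|\Pi_j\|>x\Big)+\mathbb P(\|Y_t\|+S_t>x)\le Cx^{-\kappa}.$$
*For any $\kappa$, moments of $\|Y_t\|+S_t$ of order $q<\kappa$ are uniformly bounded. The sum $\sum_{t\le T}(\|Y_t\|+S_t)^q$ is $O_p(T)$, $O_p(T\log T)$ or $O_p(T^{q/\kappa})$ according as $q<\kappa$, $q=\kappa$ or $q>\kappa$.*

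In particular, $\mathcal E=O_p(T_\kappa)$, and for $\kappa<2$,
$$T^{-1}\Big(\sum_{t\le T}\|Y_t\|\Big)^2=O_p(T\ell_T^2)=o_p(a^2). \tag{5}$$

**Lemma A.2 (Large episodes occur).** *If $\kappa<\infty$, then $\max_{t\le T/2}\|Y_t\|\gtrsim_pa$. If $\kappa=2$, then $\sum_{t\le T/2}\|Y_t\|^2\gtrsim_pT\log T$.*

**Lemma A.3 (No cancellation).** *There is $n>d$, depending only on $(m,n_0,p,h)$, with the following property. Fix a real tuple $\Gamma^0$ with $\Gamma^0_0$ symmetric, a nonzero $\Sigma\succeq0$, and $\vartheta\in\mathbb R^m$. Fix real values of $\xi_j$ for $j\le d$ and $j>n$, such that $P_d$ is nonsingular and $\sum_{j>n}\|M(\xi_j)\cdots M(\xi_{n+1})\|^2<\infty$. Regard $\Gamma(z)=\Gamma^0+\Gamma(\xi,\Sigma)$ as a polynomial in $z=(\xi_{d+1},\dots,\xi_n)$. Then $\det G(\Gamma(z))$ and $q_\vartheta(\Gamma(z))$ are not identically zero, and $\psi(\Gamma(z))$ is not constant.*

For $\kappa\ge2$, let $f_T$ equal $T^{2/\kappa}$, $\sqrt{T\log T}$ or $\sqrt T$ according as $\kappa<4$, $\kappa=4$ or $\kappa>4$. Note that $f_T=o(T_\kappa)$.

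**Lemma A.4 (Gram matrix and score when $\kappa\ge2$).** *Let $\kappa\ge2$.*

*(a) Let $D_t$ be $\varepsilon_tY_{t-1}$ or $U_t$. Let $Z_t$ be $\mathcal F_{t-1}$-measurable with $\|Z_t\|\le C(1+\sum_{l=1}^d\|Y_{t-l}\|)$. When $D_t=U_t$, allow $Z_t$ to depend on $\varepsilon_t$ as well. Then $\sum_tD_tZ_t'=O_p(f_T)$, with or without time demeaning.*

*(b) $\sum_t\ddot R_t\ddot v_t'=O_p(f_T)$, and its first block is $\mathcal S+O_p(T_\kappa/T)$.*

*(c) $\lambda_{\min}(\widehat G)\gtrsim_pT_\kappa$.*

**Lemma A.5 (Influence of one episode).** *(a) Let $\kappa<2$. For each $K,\epsilon>0$ there is $\eta>0$ with the following property. Let $\tau$ be a stopping time and $r=\|Y_\tau\|$. Let $E\in\mathcal F_\tau$ be an event on which*
$$\tau\le2T/3,\qquad a^2+\sum_{t\le\tau}\|Y_t\|^2\le Kr^2,$$
*and let $\|\vartheta\|\le K$. Here $\tau$, $E$ and $\vartheta$ may depend on $T$. Then, outside a subset of $E$ of probability at most $\epsilon\mathbb P(E)+o(1)$, we have on $E$ that*
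$$\lambda_{\min}(\widehat G)\ge\eta r^2,\qquad \mathcal E\le r^2/\eta,\qquad \|\widehat\beta_h^{\rm LP}-\vartheta\|\ge\eta. \tag{6}$$

*(b) If $2\le\kappa<4$, then $\|\mathcal S\|\gtrsim_pT^{2/\kappa}$.*

### A.5 Proofs of Theorems 1–3

For finite $\kappa$ and $\delta,K_0>0$, define
$$\tau_0=\min\{t:\|Y_t\|\ge\delta a\},\qquad E_0=\Big\{\tau_0\le T/2,\ \sum_{t\le\tau_0}\|Y_t\|^2\le K_0a^2\Big\}. \tag{7}$$
When $\kappa<2$, Lemmas A.1 and A.2 make $\liminf\mathbb P(E_0)$ arbitrarily close to one for small $\delta$ and large $K_0$. Lemma A.5(a) applies to $(\tau_0,E_0)$. Together with Lemma A.4(c), it gives
$$\lambda_{\min}(\widehat G)\gtrsim_pT_\kappa\qquad\text{for every }\kappa\text{ and }p. \tag{8}$$
Adding dates or omitting the demeaning can only increase a Gram matrix, so (8) also covers those cases.

**Proof of Theorem 1.** (a) If $Z$ is independent of $U_t$ and its columns sum to zero, then
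$$\mathbb E[\|U_tZ'\|^2\mid Z]=\operatorname{tr}(\Sigma_u)\|Z\|^2/N. \tag{9}$$
Hence the martingale $\sum_tU_tR_t'$ is $O_p(\sqrt{T_\kappa/N})$.

Let $U_+$ be the sum of $U_t$ over the origin dates. Separating the term $t=s$ and using (9) gives $\mathbb E\|U_+W_s'\|\le C(1+\sqrt{T/N})$. Expand $R_t$ in terms of the $W_s$. Given the shocks, the demeaning correction to the score then has expected norm at most
$$C\,T^{-1}\sum_tS_t\,\big(1+\sqrt{T/N}\big)=O_p\big(\ell_T+\sqrt{T_\kappa/N}\big).$$
Here we used Lemma A.1 and $T^{-1/2}\sum_tS_t\le C(\sum_tS_t^2)^{1/2}$.

By (8), the within estimator has the stated rate. Each half panel satisfies the same assumptions, since its centered initial value is $O_p(1)$ and independent of later innovations. The jackknife is a fixed linear combination of three such estimators, and the response is a polynomial in the coefficients.

(b) The coefficient error is $(\sum_t\Delta U_tR_{t-1}')\Omega^{-1}$, where $\Omega=\sum_t\Delta R_tR_{t-1}'$. By (9), the first factor is a difference of two martingales of order $O_p(\sqrt{T_\kappa/N})$. Moreover,
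$$\Omega+\Omega'=R_TR_T'-R_1R_1'-\sum_t\Delta R_t\Delta R_t' ,$$
and the endpoint terms are $O_p(1)$. The smallest singular value of $\Omega$ is at least $\min_{\|\theta\|=1}|\theta'\Omega\theta|$. It therefore suffices to show that $\lambda_{\min}(\sum_t\Delta R_t\Delta R_t')\gtrsim_pT_\kappa$.

Suppose $\kappa\le2$. Then
$$J\Delta R_t=(M_tY_{t-1}-Y_{t-1};\ Y_{t-1}-Y_{t-2})+(W_{t-1};0).$$
The first term is a fixed transformation, of full row rank, of the regressor with $p=2$. The second has sum of squares $O_p(T)=o_p(T_\kappa)$. So (8) applies.

Suppose $\kappa>2$. For a unit vector $\theta=(\theta_0;\theta_1)$,
$$\theta'\Delta R_t=\theta_0'\varepsilon_tY_{t-1}+\theta_1'U_{t-1}+\big\{(\theta_1'B-\theta_0')\varepsilon_{t-1}Y_{t-2}+\theta_1'(A-I)Y_{t-2}+\theta_1'\alpha\big\}.$$
Cross products of the three terms sum to $O_p(f_T)$ by Lemma A.4(a). The squares of the first two have sum $\gtrsim_pT$, uniformly in $\theta$, by (8) and $\Sigma_u\succ0$.

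(c) Given the shocks, the Kullback–Leibler divergence between the two laws is
$$\frac{\delta_T^2}{2}\sum_{i,t}\varepsilon_t^2\,\mathbb E\big[\|\Sigma_u^{-1/2}By_{i,t-1}\|^2\mid(\varepsilon_s)_s\big]\le C\delta_T^2N\sum_tS_t^2=o_p(1),$$
with the expectation taken under $(A,B)$. The shocks have the same law in both models. Pinsker's inequality and bounded convergence give the total variation statement. The two targets are $\delta_T\|\beta_h\|>0$ apart, which gives the last claim. ∎

**Proof of Theorem 2.** (a) Tightness follows from (8) and $\|\widehat F\|\le C\mathcal E$. It reduces the supremum to bounded sequences $\vartheta$. Now apply Lemma A.5(a) to (7).

(b), (c) By Lemma A.4, all LP coefficients have error $O_p(f_T/T_\kappa)$. This gives the upper bounds. For $2\le\kappa<4$, partition $\widehat G$ into its interaction block $x$ and lag block $Y$. Lemma A.4(a) gives $\widehat G_{xY}=O_p(f_T)$. The first block of the normal equations is therefore
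$$\widehat G_{xx}(\widehat\beta_h^{\rm LP}-\beta_h)=\mathcal S+O_p(T_\kappa/T+f_T^2/T_\kappa)=\mathcal S+o_p(f_T).$$
Lemma A.5(b) and $\widehat G_{xx}=O_p(T_\kappa)$ give the lower bounds. The final statement follows from (2). ∎

**Proof of Theorem 3.** Write $h=h_T$. Constants in this proof do not depend on $h$. Applying (8) to the first half of the sample gives $\|\widehat G^{-1}\|=O_p(a^{-2})$. Put $L_t=\sum_{l=1}^p\|Y_{t-l}\|$. By (5),
$$\|\widehat F\|\le C\sum_tL_t^2\|\Pi_{t-1,t+h}\|+C\sum_tL_t\|Y_{t+h}^{(t-1)}\|+o_p(a^2).$$
In each summand, the last factor is independent of $L_t$.

Lemma A.1 gives $\mathbb E\min(1,L_t^2/y)\le Cy^{-\kappa/2}$ for all $y>0$. The first sum thus exceeds $x$ with probability at most
$$\sum_t\mathbb E\min\big(1,L_t^2\|\Pi_{t-1,t+h}\|/x\big)\le CTx^{-\kappa/2}k(\kappa/2)^h ,$$
so it is $O_p(a^2\varrho^h)$. For $\kappa/2<s<\min(\kappa,1)$, the second sum has $s$th moment at most $CT$. It is therefore $O_p(T^{1/s})=o_p(a^2)$. ∎

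### A.6 Proofs of the lemmas

**Proof of Lemma A.1.** For unit vectors $u,v$, Assumption A.2 makes $u'\Pi_{n_0}v$ a nonzero polynomial in the shocks. It is almost surely nonzero, and compactness gives
$$\inf_{u,v}\mathbb E|u'\Pi_{n_0}v|^s>0. \tag{10}$$
Using top singular vectors, we obtain $\mathbb E\|X_1\Pi_{n_0}X_2\|^s\ge c\|X_1\|^s\|X_2\|^s$ for conformable matrices. Thus $\mu_j=\mathbb E\|\Pi_j\|^s$ satisfies
$$\mu_{i+j}\le\mu_i\mu_j,\qquad \mu_{i+n_0+j}\ge c\mu_i\mu_j .$$
Iterating gives $k(s)^j\le\mu_j\le c^{-1}k(s)^{j+n_0}$. This proves the first claim and shows that $k(s)>0$. The moment bounds for $q<\kappa$ follow by Minkowski's inequality, or by subadditivity when $q<1$.

Now let $\kappa<\infty$. At $s=\kappa$, the preceding bounds show that $\mathbb E\|\Pi_jX\|^\kappa$ and $\mathbb E\|X'\Pi_j\|^\kappa$ lie between $c\|X\|^\kappa$ and $C\|X\|^\kappa$ for $j\ge n_0$. This extends to $j<n_0$ because $\|M_t\|\le\bar m$ for a constant $\bar m\ge1$.

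For the lower tail bound, let $\sigma$ be the first $j$ with $\|\Pi_jX\|>x$. Conditioning at $\sigma$ gives
$$c\le\mathbb E\|\Pi_jX\|^\kappa\le C(\bar mx)^\kappa\,\mathbb P(\sigma\le j)+\mathbb E[\|\Pi_jX\|^\kappa;\sigma>j].$$
The last term tends to zero by bounded convergence.

For the upper bounds, let $\pi_j$ be either $\|M_j\cdots M_1\|$ or $\|M_1\cdots M_j\|$. Conditioning at the first passage above $x$ gives
$$C\ge\mathbb E\pi_j^\kappa\ge cx^\kappa\,\mathbb P\Big(\max_{i\le j}\pi_i>x\Big).$$
Fix $0<s<\kappa<q$ with $q\ge1$, and let $\nu_l=\#\{j:\pi_j>2^l\}$ for $l\in\mathbb Z$. We claim that $\|\nu_l\|_{L^q}\le C2^{-l\kappa/q}$.

For $l\le0$, Minkowski's and Markov's inequalities give
$$\|\nu_l\|_{L^q}\le\sum_j\mathbb P(\pi_j>2^l)^{1/q}\le C2^{-ls/q}\le C2^{-l\kappa/q}.$$
For $l>0$, a first passage above $2^l$ has probability at most $C2^{-l\kappa}$. Each later exceedance requires the product started at that passage to have norm above $1/\bar m$. The number of such dates has a finite $q$th moment, by the same calculation. This proves the claim.

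On $\{\sup_j\pi_j\le x\}$ we have $\sum_j\pi_j\le\sum_{2^l<x}2^{l+1}\nu_l$, and the right side has $L^q$ norm at most $Cx^{1-\kappa/q}$. Markov's inequality now gives $\mathbb P(\sum_j\pi_j>x)\le Cx^{-\kappa}$. The reversed products cover $S_t$. The bound for $Y_t$ follows from $\mathbb E[\|Y_t\|^q\mid(\varepsilon_s)_s]\le CS_t^q$.

The orders of the sums follow from $\mathbb P(\sum_tZ_t>y)\le\sum_t\mathbb E\min(1,Z_t/y)$, which holds for any nonnegative $Z_t$. ∎

**Proof of Lemma A.2.** Divide time into cycles by setting $s_1=1$ and
$$s_{i+1}=\min\{t>s_i:\|\Pi_{s_i,t}\|\le1/2\}.$$
Let $H_i=\max_{s_i\le t<s_{i+1}}\|\Pi_{s_i,t}\|$, first attained at $t_i$. The cycles are iid and, by Lemma A.1, have finite mean length. Since $\sup_t\|\Pi_{1,t}\|\le\sup_i2^{1-i}H_i$, that lemma also gives, for $x\ge1$ and any $j_0$,
$$cx^{-\kappa}\le\sum_{j\ge0}\mathbb P(H_1>2^jx)\le j_0\,\mathbb P(H_1>x)+C2^{-j_0\kappa}x^{-\kappa}.$$
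A large $j_0$ yields $\mathbb P(H_1>x)\ge cx^{-\kappa}$.

Condition on all shocks and on all errors except $U_{s_i}$. Then $Y_{t_i}=PU_{s_i}+Z$ with fixed $P$ and $Z$, where $\|P\|=H_i$. For an independent copy $U^*$ of $U_{s_i}$, the variable $\|P(U_{s_i}-U^*)\|$ has second moment at least $cH_i^2$ and fourth moment at most $CH_i^4$, uniformly in $N\ge2$. The Paley–Zygmund and triangle inequalities show that $\|Y_{t_i}\|\ge cH_i$ with conditional probability at least $c$.

Consequently $\mathbb P(\|Y_{t_i}\|>x)\ge cx^{-\kappa}$ for $x\ge1$, given the shocks through $s_i$ and the errors before $s_i$. That information determines all earlier $Y_{t_j}$. The sequence $(\|Y_{t_i}\|)_i$ therefore stochastically dominates an iid sequence with tail $c\min(1,x^{-\kappa})$.

With probability tending to one, at least $cT$ cycles end by $T/2$. The maximum of $cT$ such iid variables is $\gtrsim_pa$. When $\kappa=2$, the sum of their squares, each truncated at $T$, has mean of order $T\log T$ and variance $O(T^2)$. Chebyshev's inequality completes the proof. ∎

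**Proof of Lemma A.3.** A polynomial identity in real $z$ also holds for complex $z$. We may therefore use complex shock values, with transposes left unconjugated. Call a finite list of such values a *word*, and call the corresponding product of the matrices $M(x)$ its *product*.

By Assumption A.2, the products of words of length $n_0$ are Zariski dense. By Chevalley's theorem, the image of a polynomial map between complex affine spaces, if Zariski dense, contains a nonempty Zariski-open set (Borel, 1991, AG.10). So these products contain a nonempty Zariski-open set $\mathcal O\subset GL_m(\mathbb C)$. For any nonsingular $P$, the open sets $\mathcal O$ and $P\mathcal O^{-1}$ intersect. Hence every nonsingular $P$ is the product of a word of length $2n_0$, which we call a *steering word*.

We also use the fact that the matrices $P\Sigma P'$, with $P$ nonsingular, span all symmetric matrices. Their span is closed, so we may take $P=vu'$ with $u'\Sigma u\ne0$, which gives a nonzero multiple of $vv'$.

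*Step 1: Loops.* Let $w_0=(\xi_1,\dots,\xi_d)$. A *loop* is a word of length $n_1=2d+4n_0$ that begins with $w_0$ and has product $I$. For a loop $L$, let
$$\Gamma_l[L]=\sum_{j=0}^{n_1-1}P_{j+l}\Sigma P_j',$$
computed along $L$ followed by $w_0$. Fix a loop $L_0$, and let $\mathcal D$ be the complex span of the differences $\Gamma[L]-\Gamma[L_0]$. Its dimension is at most $m^2(d+1)$.

Put
$$n_2=m^3(d+1)(p+1),\qquad n_3=1+m(p+1)(n_0+p+1),\qquad n=n_1n_2+d+n_3 .$$
Let $(\xi_1,\dots,\xi_n)$ consist of $n_2$ loops, then $w_0$, then a word $w$ of length $n_3$. Each loop $L$ contributes $\Gamma[L]$ to $\Gamma(z)$, and the remaining terms do not depend on the loops chosen. Let $\bar\Gamma=\bar\Gamma(w)$ be the value of $\Gamma(z)$ when all loops equal $L_0$.

Choose a basis $D^{(i)}$ of $\mathcal D$ among the loop differences. Then $\Gamma(z)$ attains every point $\bar\Gamma+\sum_i\nu_iD^{(i)}$ with integers $0\le\nu_i\le m(p+1)$. A polynomial of degree at most $m(p+1)$ that vanishes on this grid vanishes on all of $\bar\Gamma+\mathcal D$.

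*Step 2: Moving one autocovariance without moving the earlier ones.* We claim that for $2\le l\le d$ and any $v\in\mathbb C^m$, there is $D\in\mathcal D$ with
$$D_0=\dots=D_{l-1}=0,\qquad D_l'e_1=v. \tag{11}$$
Choose $x_0\ne x_1$ with $M(x_0)$ and $M(x_1)$ nonsingular, and a nonsingular $P$. For $i,j\in\{0,1\}$, form the loop
$$L_{ij}=\big(w_0,\ \text{steering word},\ x_i,\ \underbrace{0,\dots,0}_{l-2},\ x_j,\ \underbrace{0,\dots,0}_{d-l},\ \text{steering word}\big).$$
Let $t$ be the position of $x_i$. The first steering word depends only on $i$ and makes $P_t=P$. The second depends only on $j$ and returns the product to $I$.

Thus $P_s$ depends only on $i$ for $s\le t-1$, on neither index for $t\le s\le t+l-2$, and only on $j$ afterwards. Consider
$$D=\Gamma[L_{11}]-\Gamma[L_{10}]-\Gamma[L_{01}]+\Gamma[L_{00}]\in\mathcal D .$$
Only terms that depend on both indices survive. There are none at lags below $l$. At lag $l$ there is one, which gives
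$$D_l=(x_1-x_0)\,BA^{l-2}\,P\Sigma P'\,\{M(x_1)^{-1}-M(x_0)^{-1}\}' .$$
The matrix in braces equals $(x_0-x_1)M(x_1)^{-1}BM(x_0)^{-1}$ and is nonsingular. As $P$ varies, the vectors $D_l'e_1$ therefore span $\mathbb C^m$. This proves (11).

Taking $l=h+1$ and $v\ne0$ gives $\psi(D)=-B^{-1}Av\ne0$. By Step 1, $\psi(\Gamma(z))$ is not constant.

*Step 3: A base point.* We show that $\bar\Gamma_1$ and every principal minor of $G(\bar\Gamma)$ are nonzero polynomials in $w$.

For the minors, take $w$ real and let its first entry $x$ tend to infinity. Let $X_j=\lim_{x\to\infty}P_j\Sigma^{1/2}/x$. This sequence is zero before the position of $x$. From that position on, it is real, starts at a nonzero value, and obeys $X_j=M(\xi_j)X_{j-1}$. Moreover,
$$G(\bar\Gamma)/x^2\to\sum_jZ_jZ_j',\qquad Z_j=(X_j;\dots;X_{j-p}).$$
We choose the other entries of $w$ successively, always keeping $M(\xi_j)$ nonsingular.

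Suppose that $\theta=(\theta_0;\dots;\theta_p)\ne0$ annihilates all $Z_j$ constructed so far, and let $\theta_l$ be its first nonzero block. By Assumption A.2, $n_0$ further real entries lead to a position $j$ with $\theta_l'BX_j\ne0$. Then $\theta'Z_{j+1+l}$ is a nonconstant affine function of $\xi_{j+1}$ and does not depend on later entries. Choose $\xi_{j+1}$ to make it nonzero, and append $p$ zeros.

Each such round reduces the dimension of the common null space. After at most $m(p+1)$ rounds the limit is positive definite, and later terms only add to it. All its principal minors are then positive.

For $\bar\Gamma_1$, let $w$ consist of a steering word, an entry $x$, and zeros. Let $P$ be the product before $x$, which can be any nonsingular matrix, and put $S=P\Sigma P'$. Then
$$\bar\Gamma_1=(\text{terms free of }x)+M(x)S+\Phi\big(M(x)SM(x)'\big),$$
where $\Phi$ is a linear map determined by the entries after $x$. Suppose $\bar\Gamma_1\equiv0$. The coefficient of $x^2$ gives $\Phi(BSB')=0$ for all such $S$, so $\Phi$ vanishes on symmetric matrices. The coefficient of $x$ then gives $BS=0$, a contradiction.

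Fix $w$ at which $\bar\Gamma_1$ and all the principal minors are nonzero. In particular, $\det G(\Gamma(z))\not\equiv0$.

*Step 4: The LP coefficient is not constant.* Suppose that $q_\vartheta(\Gamma(z))\equiv0$. By Step 1, $B'[G(\Gamma)^{-1}F(\Gamma)]_0=\vartheta$ at every $\Gamma\in\bar\Gamma+\mathcal D$ with $G(\Gamma)$ nonsingular. At such a point, write $H=G(\Gamma)^{-1}$, with blocks $H_{ij}$.

Adding the element (11) with $l=d>p$ leaves $G$ unchanged. It changes $F$ only by adding $v$ to the last block. Since $v$ is arbitrary, $H_{0p}=0$ at all these points.

If $p=1$, the symmetric matrix $H$ is then block diagonal, and so is $G(\bar\Gamma)$. This contradicts $\bar\Gamma_1\ne0$.

If $p\ge2$, differentiate the identity $H_{0p}=0$ at $\bar\Gamma$ in a direction (11) with $l=p$ and $v\ne0$. Only the blocks $(0,p)$ and $(p,0)$ of $G$ move, so
$$0=H_{00}D_pH_{pp}+H_{0p}D_p'H_{0p}=H_{00}D_pH_{pp}.$$
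By Jacobi's identity for complementary minors and Step 3, $H_{00}$ and $H_{pp}$ are nonsingular. Hence $D_p=0$, which contradicts $v\ne0$. ∎

**Proof of Lemma A.4.** (a) The raw sum is a martingale with predictable quadratic variation at most $C\sum_t(1+\|Y_t\|^4)=O_p(f_T^2)$. Also $\sum_tD_t=O_p(\sqrt{T_\kappa})$ and $\sum_tZ_t=O_p(\sqrt{TT_\kappa})$. Demeaning thus changes the sum by $O_p(T_\kappa/\sqrt T)=O_p(f_T)$.

(b) The first claim follows from (a) and (3). The second holds because $\sum_t\varepsilon_tY_{t-1}$ and $\sum_tv_t$ are both $O_p(\sqrt{T_\kappa})$.

(c) Shifting a range of summation by a fixed number of dates costs $O_p(1)$. The martingale bound in (a) also applies to $(\varepsilon_t^2-1)Y_{t-1}Y_{t-1}'$ and to $U_tU_t'-\mathbb EU_tU_t'$. Hence $\widehat G_{xx}=\widehat\Gamma_0+O_p(f_T)$ and, with or without demeaning,
$$\sum_tV_tV_t'=B\widehat\Gamma_0B'+T(1-1/N)\Sigma_u+O_p(f_T). \tag{12}$$
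In addition,
$$\widehat\Gamma_0=\sum_t(AY_{t-1}+\alpha)(AY_{t-1}+\alpha)'+\sum_tV_tV_t'+O_p(f_T).$$
For $\kappa>2$, these equations give $\lambda_{\min}(\widehat\Gamma_0)\gtrsim_pT$.

For $\kappa=2$, they give $\widehat\Gamma_0=\mathcal T(\widehat\Gamma_0)+O_p(T\sqrt{\log T})$, where $\mathcal T(S)=ASA'+BSB'$. By (10), every fixed $S\succeq0$ satisfies
$$\mathcal T^{n_0}(S)=\mathbb E[\Pi_{n_0}S\Pi_{n_0}']\succeq c\operatorname{tr}(S)I .$$
Iterating $n_0$ times and using Lemma A.2 gives $\lambda_{\min}(\widehat\Gamma_0)\gtrsim_pT\log T$.

A linear combination of $\ddot Y_{t-1},\dots,\ddot Y_{t-p}$ can be rewritten in terms of $\ddot V_{t-1},\dots,\ddot V_{t-p}$ and $\ddot Y_{t-p-1}$. The coefficients on the $\ddot V$ terms are a fixed nonsingular triangular transformation of the original coefficients. Cross products of these $p+1$ arrays are $O_p(f_T)$ by (a). So (12) gives $\lambda_{\min}(\widehat G_{YY})\gtrsim_pT_\kappa$. Finally, $\widehat G_{xY}=O_p(f_T)=o_p(T_\kappa)$. ∎

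**Proof of Lemma A.5.** We first isolate the episode that begins at $\tau$. Work on an event in $\mathcal F_\tau$ where $\tau\le2T/3$ and $r\ge ca$. With $n$ from Lemma A.3, set
$$\xi_j=\varepsilon_{\tau+j},\qquad \Sigma=Y_\tau Y_\tau'/r^2,\qquad X_j=P_jY_\tau,\qquad Y^\circ=Y^{(\tau+n)} .$$
The block $z=(\xi_{d+1},\dots,\xi_n)$ has a density. It is independent of $\mathcal F_\tau$, the other shocks $\xi^-$ in $\xi$, and the errors. For $j\ge0$,
$$Y_{\tau+j}=X_j+Y^\circ_{\tau+j}+\Xi_j,\qquad \Xi_j=\sum_{i=1}^{\min(j,n)}\Pi_{\tau+i,\tau+j}W_{\tau+i}. \tag{13}$$

Take $0<2s<\min(\kappa,1)$. Given $\mathcal F_\tau$, the moments of order $2s$ of $\|X_j\|/r$ and $\|\Xi_j\|$ decay geometrically, and those of $\|Y^\circ_{\tau+j}\|$ are bounded. Substitute (13) into $\widehat\Gamma_l$. By the Cauchy–Schwarz inequality and subadditivity of $x^s$, all products other than $XX'$ and $Y^\circ Y^{\circ\prime}$ sum to $O_p(r)$. Extending the sum of the $XX'$ terms to infinity costs $o_p(r^2)$. Hence
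$$\widehat\Gamma/r^2=\Gamma^0+\Gamma(\xi,\Sigma)+o_p(1),\qquad r^2\Gamma_l^0=\sum_{t<\tau}Y_{t+l}Y_t'+\sum_{t\le T-d}Y^\circ_{t+l}Y_t^{\circ\prime}. \tag{14}$$
The tuple $\Gamma^0$ does not depend on $z$.

We also need a bound on small values of polynomials. Let $f(z;\zeta,\xi^-)$ be polynomial in $z$ and continuous in a parameter $\zeta$ from a compact set. Suppose that, for almost every $\xi^-$, it is a nonzero polynomial for every $\zeta$. Then
$$\mathbb E\sup_\zeta\mathbb P\big(\|f(z;\zeta,\xi^-)\|\le\eta\mid\xi^-\big)\to0\qquad\text{as }\eta\downarrow0. \tag{15}$$
Indeed, if $\zeta_i\to\zeta$ and $\eta_i\to0$, the corresponding indicators tend to zero outside the zero set of $f(\cdot\,;\zeta,\xi^-)$. That set is Lebesgue null. Compactness and bounded convergence give (15).

(a) By Lemma A.1 and the conditions on $E$, there is $K'=K'(K,\epsilon)$ with the following property. On $E$, the quantities $\Gamma^0$, $\Gamma(\xi,\Sigma)$ and $\mathcal E/r^2$ are all bounded by $K'$ with probability at least $1-\epsilon/2$ given $\mathcal F_\tau$.

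Apply Lemma A.3 and (15) with $\zeta=(\Gamma^0,\Sigma,\vartheta)$, noting that $\operatorname{tr}\Sigma=1$. Outside a further conditional probability $\epsilon/2$, both $|\det G|$ and $\|q_\vartheta\|$, evaluated at $\Gamma^0+\Gamma(\xi,\Sigma)$, exceed some $\eta'=\eta'(K,\epsilon)>0$.

Next, $JR_t=(Y_t-W_t;Y_{t-1};\dots;Y_{t-p})$ and $\sum_t\|W_t\|^2=O_p(T)=o_p(a^2)$. Endpoint terms are $O_p(1)$, and time means are negligible by (5). Therefore
$$J\widehat GJ'=G(\widehat\Gamma)+o_p(a^2),\qquad J\widehat F=F(\widehat\Gamma)+o_p(a^2).$$
Combine this with (14) and $r^2\ge a^2/K$. Outside a further event of probability $o(1)$, the positive semidefinite matrix $J\widehat GJ'/r^2$ is bounded and has determinant at least $\eta'/2$. Also $\|q_\vartheta(J\widehat GJ'/r^2,J\widehat F/r^2)\|\ge\eta'/2$. With (4), these bounds give (6).

(b) Take $\tau=\tau_0$ from (7). By Lemma A.2, $\tau\le T/2$ with probability close to one when $\delta$ is small. The terms of $\mathcal S$ with $t\le\tau$ do not depend on $z$. In the other terms, substitute (13) into the first expression for $v_t$ in (3). Products involving only $Y^\circ$ and $\alpha$ do not depend on $z$. Products involving only $X$ sum to
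$$\sum_{j\ge1}B^{-1}(X_j-AX_{j-1})(X_{j+h}-A^hX_j)'e_1+o_p(r^2).$$
This series differs from $r^2\psi(\Gamma(\xi,\Sigma))$ by a term involving only $X_0$ and $X_h$. The remaining products sum to $O_p(r)$, as before. Thus
$$\mathcal S/r^2=s^0+\psi(\Gamma(\xi,\Sigma))+o_p(1),$$
where $s^0$ does not depend on $z$. It is tight, because $\mathcal S=O_p(a^2)$ by Lemma A.4. Lemma A.3 and (15), with $\zeta=(s^0,\Sigma)$, prove the claim. ∎

### A.7 Proof of Proposition 1

(a) Rescaling $B$ amounts to rescaling the arguments $x_j$. It suffices to exhibit one $B$ that satisfies Assumption A.2, because $\det B$ and the minors of the derivative are polynomials in $B$.

For a real word $w$ with nonsingular factors and product $P$, let $\mathcal V(w)$ be the span of the matrices $P_{j-1}^{-1}M(x_j)^{-1}BP_{j-1}$. The derivative of the product map at $w$ has range $P\mathcal V(w)$. Appending a word $\tilde w$ gives the space $\mathcal V(w)+P^{-1}\mathcal V(\tilde w)P$. If $w$ maximizes $\dim\mathcal V(w)$, then $P\mathcal V(w)P^{-1}$ contains $\mathcal V=\sum_{\tilde w}\mathcal V(\tilde w)$.

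So it is enough to show that $\mathcal V$ contains all matrices. This space contains every $M(x)^{-1}B$. It is invariant under conjugation by each nonsingular $M(x)$ and, being finite dimensional, by its inverse.

Choose a basis in which the first row of $A$ and the first column of $A^{-1}$ have no zero entries. Each of these entries is a rational function of the change of basis, and none is identically zero because $A$ is not scalar. Such a basis therefore exists.

Take $B=AD$, where $D$ is diagonal with distinct nonzero entries $d_i$. The matrices $M(x)^{-1}B=(I+xD)^{-1}D$ span the diagonal matrices. Hence $\mathcal V$ contains $A^{-1}e_1e_1'A$, which has no zero entry.

The space $\mathcal V$ is also invariant under conjugation by $I+xD$. This operation multiplies $e_ie_j'$ by $(1+xd_j)/(1+xd_i)$. For generic $x$, the multipliers with $i\ne j$ are distinct and differ from one. Thus $\mathcal V$ contains every $e_ie_j'$.

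(b) Choose coordinates with $A=\operatorname{diag}(1,A_2)$ and $\|A_2\|<1$. Then $(B_0)_{11}\ne0$. Consider the cone
$$\mathcal C=\{(x_1;x_2):x_1>0,\ \|x_2\|\le C_1\delta x_1\}.$$
If $C_1\delta\le1$, then $\|\delta\varepsilon_tB_0x\|\le C_0\delta x_1$ on $\mathcal C$, with $C_0$ independent of $C_1$ and $\delta$. Taking $C_1=2C_0/(1-\|A_2\|)$ makes $\mathcal C$ invariant under $M_t$ for small $\delta$.

On $\mathcal C$, each step multiplies the first coordinate by $1+\delta\varepsilon_t\gamma_t>0$, where $\gamma_t=(B_0)_{11}+O(\delta)$ is predetermined. This multiplier has conditional mean one. Its square root has conditional mean at most $1-c\delta^2$. The cone contains a basis, and $\|x\|$ is comparable to $x_1$ on it. Hence $k(1)=1$ and $k(1/2)<1$, so $\kappa=1$. ∎

## Appendix B. Proofs for the test and the reweighted LP

### B.1 Proof of Theorem 4

We construct an event on which one episode is $L$ times larger than usual. Constants do not depend on $L\ge1$ unless indicated.

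*The event.* Fix $\delta$ and $K_0$ in (7) so that $\mathbb P(E_0)\ge1/2$ for large $T$. On $E_0$, the norm $r_0=\|Y_{\tau_0}\|$ lies in $[\delta a,\sqrt{K_0}\,a]$. Let $\sigma$ be the first $j$ with $\|\Pi_{\tau_0,\tau_0+j}Y_{\tau_0}\|>Lr_0$, and put $\tau=\tau_0+\sigma$. Define
$$E=E_0\cap\Big\{\sigma\le j_1,\quad \sum_{j\le\sigma}\|\Pi_{\tau_0,\tau_0+j}\|\le K_1L,\quad \sum_{j\le\sigma}\|Y^{(\tau_0)}_{\tau_0+j}\|\le r_0/2\Big\}.$$

Given $\mathcal F_{\tau_0}$, Lemma A.1 shows that $\sigma<\infty$ with probability at least $cL^{-\kappa}$. The second condition fails with probability at most $C(K_1L)^{-\kappa}$. The probability of $j_1<\sigma<\infty$ is at most $\mathbb P(\sup_{j>j_1}\|\Pi_j\|>1)$, which tends to zero as $j_1$ grows. For fixed $j_1$, the probability that $\sigma\le j_1$ and the third condition fails is $o(1)$. A large $K_1$ and a large $j_1=j_1(L)$ therefore give $\liminf\mathbb P(E)\ge cL^{-\kappa}$.

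On $E$ we have $cLa\le r=\|Y_\tau\|\le CLa$, and the conditions of Lemma A.5(a) hold with $K$ independent of $L$. Apply that lemma with $\epsilon=1/4$ and $\vartheta=\beta_h$.

Next use $Y_{\tau+j}=\Pi_{\tau,\tau+j}Y_\tau+Y^{(\tau)}_{\tau+j}$ and Lemma A.1. For a large $j_2=j_2(L)$,
$$\sum_{\tau+j_2<t\le T}\|Y_t\|^2\le Ca^2 \tag{16}$$
with conditional probability at least $3/4$ on $E$. So $E$, (6) and (16) hold together with probability at least $cL^{-\kappa}-o(1)$. We work on this event and discard further events of probability $o(1)$.

*The variance estimate.* By (6), the regression coefficients that define $\widehat z_t$ and $\widehat v_t$ are bounded by a constant. Hence
$$\|\widehat g_t\|\le C\sum_{l=-p}^h\|Y_{t+l}\|^2+C\Big(T^{-1}\sum_s\|Y_s\|\Big)^2 .$$
Let $\mathcal W$ be the set of origin dates in $[\tau_0-h,\ \tau_0+j_1+j_2+p]$. Its size is bounded for fixed $L$. By (5), (6), (16) and the definition of $E_0$,
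$$\sum_{t\notin\mathcal W}\|\widehat g_t\|\le Ca^2,\qquad \sum_t\|\widehat g_t\|\le CL^2a^2 .$$
The normal equations give $\sum_t\widehat g_t=0$. Therefore $\|\sum_{t\in\mathcal W}\widehat g_t\|\le Ca^2$ as well.

The Bartlett kernel is positive semidefinite, so $\sqrt{\operatorname{tr}\Lambda}$ is a seminorm of the sequence $(\widehat g_t)$. Split the sequence into its parts inside and outside $\mathcal W$. Inside, every kernel weight is within $|\mathcal W|/(b+1)$ of one. Thus
$$\sqrt{\operatorname{tr}\Lambda}\le\sum_{t\notin\mathcal W}\|\widehat g_t\|+\Big\|\sum_{t\in\mathcal W}\widehat g_t\Big\|+\sqrt{\frac{|\mathcal W|}{b+1}}\sum_t\|\widehat g_t\|\le Ca^2$$
for large $T$, since $b\to\infty$.

*The statistic.* The matrix $Q$ is a Schur complement of $\widehat G$, so $\lambda_{\min}(Q)\ge\eta r^2\ge cL^2a^2$. By (6) and Theorem 1(a), $\widehat\beta_h^{\rm LP}$ is at least $\eta/2$ away from both $\beta_h$ and $\widehat\beta_h^{\rm VAR}$. Both statistics are therefore at least
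$$\frac{\eta^2\,\lambda_{\min}(Q)^2}{4\operatorname{tr}\Lambda}\ge c_1L^4 .$$
Taking $L=\max\{1,(2x/c_1)^{1/4}\}$ proves the theorem. ∎

### B.2 Proof of Theorem 5

By (3), $e_1'Y_{t+h}=\beta_h'\varepsilon_tY_{t-1}+Z_t+v_t$, where $Z_t$ is $\mathcal F_{t-1}$-measurable and $\|Z_t\|\le C(1+\|Y_{t-1}\|)$. The numerator of $\widetilde\beta_h-\beta_h$ is
$$\sum_t\omega_t\varepsilon_tY_{t-1}(Z_t+v_t)' .$$
The second expression in (3) splits it into $h+2$ martingales. Their increments have bounded second moments, because $\mathbb E[\|V_{t+j}\|^2\mid\mathcal F_{t-1}]\le C/\omega_t$ for $j\le h$. So the numerator is $O_p(\sqrt T)$.

The summands of the denominator are bounded. Replacing them by their conditional means given $\mathcal F_{t-2}$ changes the sum by $O_p(\sqrt T)$. For a unit vector $u$, let $\chi=\|u'Y_{t-1}\|^2$, so that $\mathbb E[\chi\mid\mathcal F_{t-2}]\ge\lambda_{\min}(\Sigma_u)/2$. On $\{\|Y_{t-2}\|\le K\}$, the Cauchy–Schwarz inequality gives
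$$\mathbb E[\omega_t\varepsilon_t^2\chi\mid\mathcal F_{t-2}]\ge\frac{\mathbb E[\chi\mid\mathcal F_{t-2}]^2}{\mathbb E[\chi/\omega_t\mid\mathcal F_{t-2}]}\ge c_K>0,$$
uniformly in $u$ and $N$.

By Lemma A.1 and Markov's inequality, at least half of the dates satisfy $\|Y_{t-2}\|\le K$, with probability arbitrarily close to one for large $K$. The smallest eigenvalue of the denominator is therefore $\gtrsim_pT$. ∎
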